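\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathsf T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{One Sensor in a Fluctuating Wind Determines the Source, the Velocity and the Diffusion in Advection-Diffusion Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Physics-informed neural networks (PINNs) are used to estimate the source, the velocity and the diffusion of an advection-diffusion equation from a few point sensors. We show that the time variation of the wind decides whether such data determine these functions. In a steady wind, no finite set of sensors does. In a generic fluctuating wind, the record of one sensor over an arbitrarily short time determines all of them in an absorbing domain, up to an explicit gauge that is trivial in standard wind models. The source is any nonzero $L^2$ function, the coefficients need only be smooth, and the fluctuations may be arbitrarily small. The media are assumed to satisfy a separation condition. It holds for every diffusion tensor in uniform and sheared winds, and for a generic one when only the speed of the wind varies. For a sheared wind with small random gusts, we prove a logarithmic conditional stability estimate for the joint recovery from discrete samples of one sensor. It yields an error bound for PINNs at a fixed noise level.
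\end{abstract}

\noindent\textbf{Keywords:} source inversion, joint recovery, point sensors, conditional stability, physics-informed neural networks.

\section{Introduction}
PINNs make it easy to fit several unknown functions in a partial differential equation at once. Anague, Hosseini, Karambal and Ngnotchouye \cite{AHKN} use them to recover a pollutant source, a wind field and a diffusion coefficient in an advection-diffusion equation (ADE) from a few sensors. Their error analysis treats the coefficients as known. They leave conditional stability of the joint problem from sparse data as an open problem, and point out that even identifiability may fail.

We answer both questions for an absorbing boundary. The model is
\begin{equation}\label{ade}
\begin{cases}
u_t+\nabla\cdot\Big(\big(V(x)+\sum_{j=1}^m a_j(t)W_j(x)\big)u-D(x)\nabla u\Big)=f(x), & x\in\Omega,\ t>0,\\
u=0, & x\in\partial\Omega\ \text{ or }\ t=0.
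\end{cases}
\end{equation}
Here $a(t)\in\R^m$ is a measured reference wind, $V$ is a steady background flow, and the $W_j$ describe the response of the local wind to $a$. Both variable-coefficient experiments of \cite{AHKN} use winds of this form, with $m=2$ in 2D and $m=1$ in 3D. The data are $a(t)$ and the single time series $u(x_0,t)$. The unknowns are $D,V,W$ and $f$.

The mechanism is as follows. A strong gust followed by its reverse removes the pollutant that reaches the boundary and returns the rest to its place. It therefore multiplies the concentration by an indicator function. Combined with diffusion, such gusts generate all bounded multipliers, which give the fixed sensor full spatial resolution. The strong gusts never have to occur: by analyticity, weak fluctuations already determine the response to them.

\subsection{Main contributions}
\begin{itemize}
\item In a steady wind, every configuration shares its data at any finite set of sensors with an infinite-dimensional family of others (Proposition~\ref{steady}).
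\item For one generic wind history, we determine exactly when two configurations satisfying a separation condition give the same record at one sensor (Theorem~\ref{main}). This gives uniqueness for uniform winds, for sheared winds, and for generic 3D media in which only the wind speed varies (Corollary~\ref{unique}).
\item For a sheared random wind, we prove conditional stability for the joint recovery of $(D,V,f)$ from samples of one sensor (Theorem~\ref{stab}), and a PINN error bound with unknown coefficients (Theorem~\ref{pinn}).
\end{itemize}

\subsection{Related work}
Measured time-dependent winds are routinely used in atmospheric source inversion \cite{HS}. Joint calibration of finitely many parameters is carried out in \cite{GHS}, and identifiability for a finite source inventory is studied in \cite{BS}.

The closest theorems concern a single passive measurement. One space dimension is treated in \cite{Fe}. Feizmohammadi and Krupchyk \cite{FK} recover a generic potential or metric, together with a generic initial state, from a heat flow observed on an open set satisfying geometric conditions. Liu and Wu \cite{LW} use data on an enclosing surface, under ordering or structural assumptions. These multidimensional results concern self-adjoint operators and a continuum of sensors. For recovery of a drift from active boundary measurements, see \cite{Bu}. We know of no earlier result that determines a source, a drift and a diffusion tensor in dimension $d\ge2$ from one point.

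Several of our tools have earlier sources. That one generic input is as informative as all inputs is due to Sussmann \cite{Su} for finite-dimensional analytic systems; see also \cite{SWM}, and \cite{ASS,BHOT} for random inputs and finite-dimensional unknowns. Lemma~\ref{universal} adapts this principle to \eqref{ade}. Lemma~\ref{gust} is a vanishing viscosity limit of the type studied by Bardos \cite{Ba}. Conjugation by a fast phase, used in Lemma~\ref{mask}, comes from the bilinear control method of Duca and Nersesyan \cite{DN}; see also \cite{DPU,BP}. The passage from a positive intertwining operator to an isometry follows the theme of \cite{ABE}, although here the existence, positivity and boundedness of that operator must all be derived from the data. Deducing PINN error bounds from conditional stability is the approach of \cite{MM}.

\subsection{Outline}
Section~\ref{setup} describes the problem and its obstructions. Section~\ref{ident} states the identifiability results, and Section~\ref{error} the stability and error estimates. Section~\ref{concl} concludes. The proofs are in the appendices.

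\section{Problem setup}\label{setup}

\subsection{The ADE with a fluctuating wind}
Let $d\in\{2,3\}$. Let $\Omega\subset\R^d$ be a bounded Lipschitz domain whose boundary is smooth outside a closed set of zero surface measure, and fix $x_0\in\Omega$. A \emph{configuration} is a quadruple $p=(D,V,W,f)$ with $f\in L^2(\Omega)$ and $D,V,W_j\in C^\infty(\overline\Omega)$, all real. The matrix $D$ is symmetric positive definite on $\overline\Omega$, and $\nabla\cdot W_j=0$. For $b\in\R^m$ put
\[
W_b=\sum_jb_jW_j,\qquad Lu=\nabla\cdot(Vu-D\nabla u),\qquad L_b=L+W_b\cdot\nabla,
\]
with Dirichlet conditions. A tilde marks objects belonging to a second configuration $\tilde p$, and $\|\cdot\|$ is the $L^2(\Omega)$ norm or operator norm.

Let $U^a(t,s)$ be the propagator of $\partial_t+L_{a(t)}$ for a bounded measurable wind $a$. On bounded time intervals, and for $K\Subset\Omega$, the standard energy estimates are
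\begin{align}
\|U^a(t,s)\|&\le e^{C(t-s)} &&\text{for real $a$},\label{E1}\\
\|U^a(t,s)v\|_{H^j(K)}&\le Ce^{C\|a\|_\infty^2}(t-s)^{-j/2}\|v\| &&\text{for complex $a$},\label{E2}\\
\|U^a(t,s)-U^\alpha(t,s)\|&\le C\|a-\alpha\|_{L^2} &&\text{for $a,\alpha$ in a bounded set of $L^\infty$}.\label{E3}
\end{align}
The constants involve only the ellipticity and finitely many derivatives of the coefficients. The constant in \eqref{E1} is independent of $a$ because $\nabla\cdot W_j=0$. Estimate \eqref{E2} follows by differentiating in $x$ and testing with cutoffs, and \eqref{E3} follows from Duhamel's formula. For a ball $K$ around $x_0$ we have $|v(x_0)|\le C\|v\|^{1-d/4}\|v\|_{H^2(K)}^{d/4}$. Hence the \emph{record}
\[
y_p^a(t)=u(x_0,t)=\int_0^t\big(U^a(t,s)f\big)(x_0)\,ds
\]
is well defined, and for uniformly bounded winds
\begin{equation}\label{E4}
|y_p^a(t)-y_p^\alpha(t)|\le C\|f\|\,\|a-\alpha\|_{L^2(0,t)}^{1/4}.
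\end{equation}

We also use the following classical facts \cite{Ar,LSU}. For $t>0$, the kernel of $e^{-tL}$ is smooth and positive in $\Omega\times\Omega$. On compact sets it has a positive lower bound that is uniform for bounded, uniformly elliptic coefficients. For $v\in L^2$, the function $e^{-tL}v$ is continuous on $\overline\Omega$ and vanishes on $\partial\Omega$. We define $\kappa_t>0$ by $(e^{-tL}v)(x_0)=\int\kappa_tv\,dx$.

\subsection{The gauge and the case of a steady wind}
\begin{definition}
Two configurations are \emph{gauge equivalent} if there are a diffeomorphism $F$ of $\Omega$ and a positive $g\in C^\infty(\Omega)$, with $F(x_0)=x_0$ and $g(x_0)=1$, such that $Gv=(gv)\circ F^{-1}$ satisfies
\[
\tilde f=Gf,\qquad \tilde L_bG=GL_b\quad\text{on $C_c^\infty(\Omega)$ for all $b$}.
\]
\end{definition}
Comparing coefficients gives
\begin{equation}\label{gauge1}
\tilde D\circ F=dF\,D\,dF^{T},\qquad \tilde W_j\circ F=dF\,W_j,\qquad W_j\cdot\nabla g=0.
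\end{equation}
For any two configurations and any smooth $g$,
\begin{equation}\label{comm}
\begin{split}
\tilde L(gu)-gLu={}&-g(\tilde D-D):\nabla^2u+\big[g\big(\tilde V-V-\nabla\cdot(\tilde D-D)\big)-2\tilde D\nabla g\big]\cdot\nabla u\\
&+(\tilde Lg-g\nabla\cdot V)u.
\end{split}
\end{equation}
This operator vanishes exactly when
\begin{equation}\label{gauge2}
\tilde D=D,\qquad \tilde V=V+2D\nabla\log g,\qquad \nabla\cdot(D\nabla g)+V\cdot\nabla g=0,
\end{equation}
which is the classical Doob transform. In a steady wind the constraint $W_j\cdot\nabla g=0$ disappears, and uniqueness fails.

\begin{prop}\label{steady}
Let $a\equiv b$ be constant, let $p$ be any configuration, and let $X\subset\Omega$ be finite and nonempty. There is an infinite-dimensional family of configurations $(D,\tilde V,W,\tilde f)$, accumulating at $p$, with the same velocity and concentration as $p$ on $X$ at all times.
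\end{prop}
\begin{proof}See Appendix~\ref{appA}.\end{proof}

\subsection{Resolving media}
Symmetry is a second obstruction. If $\Omega$ is a ball centered at $x_0=0$, and $D=I$, $V=0$, $m=1$, $W_1=e_1$, then a source that is odd in $x_2$ is invisible in every wind. The following condition excludes such cases.

Extend $W$ to a smooth compactly supported field on $\R^d$, and let $\Phi^b_s$ be the flow of $W_b$. The \emph{age} of the air at $x\in\Omega$ is the lower semicontinuous function
\[
\tau_b(x)=\inf\{s>0:\Phi^b_{-s}(x)\notin\Omega\}\in(0,\infty].
\]
Let $\Omega_b$ be the set of points whose backward trajectory first meets $\partial\Omega$ transversally at a smooth point. It is open, and $\tau_b$ is smooth on it. The set $\{\tau_b<\infty\}\setminus\Omega_b$ is null. Indeed, Sard's theorem for $(y,s)\mapsto\Phi_s^b(y)$ handles the tangential boundary points, and the nonsmooth boundary points sweep out a null set. Put $\gamma_b=D\nabla\tau_b\cdot\nabla\tau_b$ on $\Omega_b$ and $\gamma_b=0$ elsewhere.

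\begin{definition}
A configuration is \emph{resolving} if the Borel map
\[
\Theta(x)=\Big(\tau_b(x),\ \one_{\{\tau_b(x)>s\}}\,\gamma_b(\Phi^b_{-s}x)\Big)_{b\in\mathbb Q^m,\ s\in\mathbb Q_{>0}}\in[0,\infty]^{\mathbb N}
\]
is injective on a Borel set of full measure in $\Omega$.
\end{definition}
The condition involves only $D$ and $W$, and not $V$, $f$ or the sensor.

\begin{prop}\label{examples}
A configuration is resolving in each of the following cases.
\begin{enumerate}
\item[(a)] \emph{Uniform wind:} $\Omega$ is convex, $m=d$, $W_j=e_j$, and $D$ is arbitrary.
\item[(b)] \emph{Sheared horizontal wind:} $\Omega=(0,1)^d$, $m=d-1$, $W_j=w(x_d)e_j$ with $w,w'>0$ on $[0,1]$, and $D$ is arbitrary.
\item[(c)] \emph{Varying speed only:} $m=1$, $\tau_1<\infty$ almost everywhere, and $D$ lies in a residual set depending on $W$. This holds both among smooth scalar diffusions and among smooth diffusion tensors.
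\end{enumerate}
\end{prop}
\begin{proof}See Appendix~\ref{appA}.\end{proof}

\section{Joint identifiability from one sensor}\label{ident}

\begin{theorem}\label{main}
For every $T>0$ there is a dense $G_\delta$ set $\mathcal A\subset C^\infty([0,T];\R^m)$, independent of the configurations, with the following property. Let $a\in\mathcal A$, let $p,\tilde p$ be resolving, and let $f\ne0$. Then the following are equivalent:
\begin{enumerate}
\item[(i)] $y_p^a=y_{\tilde p}^a$ on $[0,t_0]$ for some $t_0\in(0,T]$;
\item[(ii)] the two records agree at all times for every bounded wind;
\item[(iii)] $p$ and $\tilde p$ are gauge equivalent.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{appC}.\end{proof}

Since $\mathcal A$ is dense, it contains winds that are arbitrarily close to a steady one.

\begin{cor}\label{unique}
In the setting of Theorem~\ref{main}, statement (i) implies $p=\tilde p$ in each of the following cases.
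\begin{enumerate}
\item[(a)] Both winds are uniform, as in Proposition~\ref{examples}(a).
\item[(b)] Both winds are sheared, $V(x_0)=\tilde V(x_0)$, and either $w=\tilde w$ or both diffusions are scalar.
\item[(c)] $\Omega=(0,1)^3$, no nontrivial symmetry of the cube fixes $x_0$, $m=1$, both diffusions are scalar, and $V$ lies in an open dense set depending on $(D,W)$. Here the field $W$ is also unknown.
\end{enumerate}
\end{cor}
\begin{proof}See Appendix~\ref{appC}.\end{proof}

The condition $V(x_0)=\tilde V(x_0)$ means that the background flow is measured at the sensor. In case (c), the gusts carry air to the sensor only along a single curve, yet the whole three-dimensional medium is determined.

The proof rests on three lemmas. The first passes from one wind history to all of them.

\begin{lemma}\label{universal}
There is a dense $G_\delta$ set $\mathcal A$ such that, for $a\in\mathcal A$, (i) implies (ii) for all pairs of configurations.
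\end{lemma}

The second describes a strong gust. Define a contraction of $L^2(\Omega)$ and an open set of full measure by
\[
\T_bv=\one_{\{\tau_b>1\}}\,v\circ\Phi^b_{-1},\qquad O_b=\{\tau_{-b}>1\}\cup\big(\Omega_{-b}\cap\{\tau_{-b}<1\}\big).
\]

\begin{lemma}\label{gust}
For $0\le v\in C_c^\infty(O_b)$ and $0<\eps\le1$,
\[
\|e^{-\eps L_{b/\eps}}v-\T_bv\|\le C\eps\|v\|_{C^2}.
\]
The constant is independent of $v$ and is uniform for bounded $b$ and coefficients bounded in $C^2$. In particular, $e^{-\eps L_{b/\eps}}\to\T_b$ strongly.
\end{lemma}

The third lemma is the central step. It produces multiplication operators in two unknown media by the same sequence of operations.

\begin{lemma}\label{mask}
Let $p,\tilde p$ be any configurations. Let $\cS$ be a closed complex subspace of $L^2(\Omega)\oplus L^2(\Omega)$ that is invariant under all $e^{-tL_b}\oplus e^{-t\tilde L_b}$. Then $\cS$ is invariant under multiplication by $(h\circ\Theta,h\circ\tilde\Theta)$ for every bounded Borel function $h$.
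\end{lemma}
\begin{proof}[Proofs of Lemmas~\ref{universal}--\ref{mask}]See Appendix~\ref{appB}.\end{proof}

\section{Error estimate of PINNs in the joint inversion problem}\label{error}
We now consider the sheared wind of Proposition~\ref{examples}(b), with $w$ known. Let $\cK$ be the set of configurations with smooth $f$ such that
\[
\|(D,V,f)\|_{C^k(\overline\Omega)}\le M,\qquad D\ge M^{-1}I,\qquad V(x_0)=V_0,
\]
where $M$ and $V_0$ are given. We identify $p$ with $(D,V,f)$.

The reference wind is random. It is constant between the points of a unit-rate Poisson process on $\R$. Its values are independent of each other and of that process, with a common law $\nu$. We assume that $\nu$ has bounded support and dominates a positive multiple of Lebesgue measure on some ball. The support may be arbitrarily small. One realization is observed, and the sensor is read at $t=1,\dots,N$.

\subsection{Conditional stability}
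Set
\[
\delta_N(\tilde p)^2=\frac1N\sum_{i=1}^N|y_p^a(i)-y_{\tilde p}^a(i)|^2,\qquad \omega(r)=\big(\log(2+1/r)\big)^{-\theta}.
\]

\begin{theorem}\label{stab}
There are absolute constants $k\in\mathbb N$ and $\theta>0$ with the following property. For $p\in\cK$ with $f\neq0$ and for $K\Subset\Omega$, there is a deterministic $C$ such that, almost surely, for all sufficiently large $N$,
\[
\|p-\tilde p\|_{L^\infty(K)}\le C\,\omega\big(\delta_N(\tilde p)+N^{-1}\big)\qquad\text{for every }\tilde p\in\cK.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{appD}.\end{proof}

\subsection{Error estimate in reconstructing the source and the coefficients}
Let $z_i=y_p^a(i)+\xi_i$, where the $\xi_i\sim\mathcal N(0,\sigma^2)$ are independent of each other and of the wind. Consider trial parameters $\hat p\in\cK$ and a continuous trial solution $\hat u$ that is smooth on $\overline\Omega$ between the jumps of the wind. We assume that $\hat u$ satisfies the initial and boundary conditions exactly. Its residual and data errors are
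\[
\mathcal E_{int}=\operatorname*{ess\,sup}_{0<t<N}\|\partial_t\hat u+\hat L_{a(t)}\hat u-\hat f\|,\qquad
\mathcal E_z^2=\frac1N\sum_{i=1}^N|\hat u(x_0,i)-z_i|^2.
\]

\begin{theorem}\label{pinn}
Under the assumptions of Theorem~\ref{stab}, almost surely, for all sufficiently large $N$ and all trial pairs $(\hat u,\hat p)$,
\[
\|\hat f-f\|_{L^\infty(K)}+\|\hat V-V\|_{L^\infty(K)}+\|\hat D-D\|_{L^\infty(K)}
\le C\,\omega\big(\mathcal E_{int}+(\mathcal E_z-\sigma)_++N^{-1}\big).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{appD}.\end{proof}

The bound holds for every architecture and training method. For the true pair, the argument of $\omega$ is polynomially small in $N$. Any trained pair with that property has error $O((\log N)^{-\theta})$, although $\sigma$ stays fixed.

\section{Conclusion}\label{concl}
Finitely many sensors never determine the source and the coefficients of an ADE in a steady wind. In a fluctuating wind, one sensor determines them in resolving media up to the gauge. For sheared random winds the recovery is conditionally stable, which gives an error theory for the joint formulation of \cite{AHKN} in that setting.

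The results have limits. The absorbing boundary is essential to our argument, so the reflecting boundaries used in the experiments of \cite{AHKN} are not covered. Theorem~\ref{main} is generic in the sense of Baire and does not cover a prescribed wind such as a sinusoid. We have not optimized $\theta$, and we do not analyze the optimizer or the quadrature of the residual.

\appendix

\section{Proofs of Propositions \ref{steady} and \ref{examples}}\label{appA}

\begin{proof}[Proof of Proposition~\ref{steady}]
Extend the coefficients smoothly to a ball containing $\overline\Omega$, keeping $D$ elliptic. The solutions of $\nabla\cdot(D\nabla h)+(V+W_b)\cdot\nabla h=0$ in this ball form an infinite-dimensional space. By unique continuation, so do their restrictions to $\Omega$. The conditions $h=0$ and $\nabla h=0$ on $X$ have finite codimension. For any small $h$ satisfying them, put
\[
g=1+h,\qquad \tilde V=V+2D\nabla\log g,\qquad \tilde f=gf.
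\]
By \eqref{gauge2} with $V+W_b$ in place of $V$, we have $\tilde u=gu$. Thus $\tilde u=u$ and $\tilde V=V$ on $X$. Different functions $h$ give different fields $\tilde V$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{examples}]
(a) We have $\tau_b(x)>1$ exactly when $b\in x-\Omega$. So the ages determine the closure of the bounded set $x-\Omega$, and hence $x$.

(b) For $j<d$,
\begin{equation}\label{ages}
\tau_{e_j}(x)=\frac{x_j}{w(x_d)},\qquad \tau_{-e_j}(x)=\frac{1-x_j}{w(x_d)}.
\end{equation}
These functions define a smooth embedding of $\overline\Omega$ in $\R^{2m}$.

(c) We drop the index $b=1$. Let $\Sigma$ be the set of smooth boundary points at which $W$ points strictly inward. The exit time $\ell(y)$ of $y\in\Sigma$ is positive and lower semicontinuous. The map $(y,s)\mapsto\Phi_sy$, $0<s<\ell(y)$, is a diffeomorphism onto the full-measure set $\Omega_1$. On this set $\gamma>0$, because $W\cdot\nabla\tau=1$.

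Let $n=2d-1$. A \emph{test} consists of two disjoint closed coordinate balls $B_1,B_2\subset\Sigma$ from a countable base, and rationals $0<s_1<\dots<s_n<\min_{B_1\cup B_2}\ell$. We say that $D$ passes the test if the map
\[
B_1\times B_2\ni(y_1,y_2)\mapsto\big(\log\gamma(\Phi_{s_i}y_1)-\log\gamma(\Phi_{s_i}y_2)\big)_{i\le n}\in\R^n
\]
has no zero. This is an open condition on $D$.

It is also dense. The image of the map is null, since $2d-2<n$. The compact sets $\Phi_{s_i}(B_j)$ are disjoint, so there are smooth $\chi_i$ equal to $1$ on $\Phi_{s_i}(B_1)$ and to $0$ on the other sets. Replacing $D$ by $\exp(-\sum c_i\chi_i)D$ translates the map by $-c$. The new diffusion passes for almost every $c\in\R^n$.

A residual set of $D$ therefore passes all tests. If two distinct points of $\Omega_1$ have the same $\Theta$, they equal $\Phi_sy_1$ and $\Phi_sy_2$ with the same $s$ and with $y_1\ne y_2$. By continuity, $\gamma(\Phi_ry_1)=\gamma(\Phi_ry_2)$ for $0<r<s$. Then $D$ fails a test with $s_n<s$.
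\end{proof}

\section{Proofs of Lemmas \ref{universal}--\ref{mask}}\label{appB}

\begin{proof}[Proof of Lemma~\ref{universal}]
Let $\mathcal P_n$ be the set of configurations with $\|f\|\le n$, $D\ge n^{-1}I$, and coefficients of $C^{k_0}$ norm at most $n$. Here $k_0$ is fixed so large that \eqref{E1}--\eqref{E4}, with $j\le2$, are uniform on $\mathcal P_n$.

Let $q$ be a polynomial wind. For $\lambda>0$ we have $y_p^q(\lambda)=u_\lambda(x_0,1)$, where
\[
\partial_su_\lambda+\lambda L_{q(\lambda s)}u_\lambda=\lambda f,\qquad u_\lambda|_{s=0}=0.
\]
This problem is parabolic for $\operatorname{Re}\lambda>0$ and depends polynomially on $\lambda$. Its propagator is therefore holomorphic in $\lambda$, and it satisfies \eqref{E2} locally uniformly in $\lambda$. So the functions $y_p^q$, $p\in\mathcal P_n$, extend to a locally bounded family of holomorphic functions on the right half-plane.

Fix $n$, a rational $t>0$, and a polynomial wind $\alpha$ with rational coefficients. Let $\mathcal A(n,t,\alpha)$ be the set of $a$ for which there is $\eta>0$ such that, for all $p,\tilde p\in\mathcal P_n$,
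\[
\sup_{[0,T/n]}|y_p^a-y_{\tilde p}^a|<\eta\quad\Longrightarrow\quad|y_p^\alpha(t)-y_{\tilde p}^\alpha(t)|\le1/n.
\]
This set is open by \eqref{E4}.

To prove density, fix a smooth $a$ and $j\in\mathbb N$. There are polynomials $q$, uniformly bounded on $[0,t]$, that have the same $j$-jet as $a$ at $0$ and converge to $\alpha$ in $L^2(0,t)$. To construct them, change $\alpha$ smoothly to $a$ near $0$, approximate the derivative of order $j+1$ by polynomials, and integrate. By \eqref{E4}, we can fix $q$ with $|y^q_p(t)-y_p^\alpha(t)|\le1/(3n)$ on $\mathcal P_n$.

Let $\chi\in C_c^\infty(\R)$ equal $1$ near $0$. Then $a_h=a+\chi(\cdot/h)(q-a)$ tends to $a$ in $C^j$ as $h\to0$. Suppose that $a_h\notin\mathcal A(n,t,\alpha)$. Since $a_h=q$ near $0$, there is a sequence of pairs for which $y_p^q-y_{\tilde p}^q$ tends to zero on an interval, while its modulus at $t$ is at least $1/(3n)$. This contradicts Vitali's theorem.

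Let $\mathcal A$ be the intersection of all the sets $\mathcal A(n,t,\alpha)$. If $a\in\mathcal A$ and (i) holds, letting $n\to\infty$ gives $y_p^\alpha(t)=y_{\tilde p}^\alpha(t)$. Continuity in $t$ and \eqref{E4} give (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{gust}]
We may assume that $v$ is supported in one of the two disjoint open parts of $O_b$. For $0\le s\le1$ put
\[
\zeta(x,s)=\one_{\{\tau_b(x)>s\}}v(\Phi^b_{-s}x),\qquad u(s)=e^{-s(\eps L+W_b\cdot\nabla)}v\ge0.
\]
The function $\zeta$ vanishes outside the set $\{(\Phi_s^by,s):y\in\operatorname{supp}v,\ s<\tau_{-b}(y)\}$. This set is relatively closed in $\Omega\times[0,1]$, because on $\operatorname{supp}v$ the function $\tau_{-b}$ either exceeds $1$ or is continuous. It also lies in the open set $\{\tau_b(x)>s\}$. Hence $\zeta$ is smooth, and its derivatives up to order two are bounded by $C\|v\|_{C^2}$. Moreover,
\[
(\partial_s+\eps L+W_b\cdot\nabla)(u-\zeta)=-\eps L\zeta,\qquad (u-\zeta)|_{s=0}=0.
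\]
If $\tau_{-b}>1$ on $\operatorname{supp}v$, then $\zeta$ has compact support, and the claim follows from \eqref{E1} and Duhamel's formula.

Otherwise $\zeta(\cdot,1)=\T_bv=0$. Since $0\le(u-\zeta)_+\le u$, the function $(u-\zeta)_+$ belongs to $H_0^1$. Testing the equation with it, the term containing $W_b$ integrates to zero. Gronwall's inequality gives $\|u(1)\|=\|(u-\zeta)_+(1)\|\le C\eps\|v\|_{C^2}$.

Strong convergence follows from density and \eqref{E1}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{mask}]
Let $\mathcal M$ be the set of pairs of bounded measurable multipliers that preserve $\cS$. It is a unital algebra, closed under bounded pointwise limits. Call a pair $(\phi,\tilde\phi)$ \emph{admissible} if $(h\circ\phi,h\circ\tilde\phi)\in\mathcal M$ for all bounded Borel $h$. By the monotone class theorem, every real pair in $\mathcal M$ is admissible. By the same theorem, it suffices to show that each coordinate of $(\Theta,\tilde\Theta)$ is admissible. All operations below act on both components, and we write only the first.

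By Lemma~\ref{gust}, $\T_b$ preserves $\cS$. For $s>0$ and bounded $\psi$,
\begin{equation}\label{outback}
\T_{sb}\,\psi\,\T_{-sb}\ \text{ is multiplication by }\ \one_{\{\tau_b>s\}}\,\psi\circ\Phi^b_{-s}.
\end{equation}
Taking $\psi=1$ shows that $\tau_b$ is admissible.

Let $\chi\in C_c^\infty(0,\infty)$ be real, with $\chi(\infty)=\chi'(\infty)=0$, and put $\phi=\chi(\tau_b)$. Then $e^{i\lambda\phi}\in\mathcal M$ for real $\lambda$. The function $\phi$ is smooth on the open set $O=\Omega_b\cup\{\tau_b>\max\operatorname{supp}\chi\}$, which has full measure. On $O$ we have $\Gamma:=D\nabla\phi\cdot\nabla\phi=\chi'(\tau_b)^2\gamma_b$. For $v\in C_c^\infty(O)$ and $\lambda\ge1$,
\[
\big\|(\partial_t+L)\big(e^{i\lambda\phi}e^{-\lambda^2t\Gamma}v\big)\big\|\le C_v\lambda\qquad(0\le t\le\lambda^{-2}),
\]
because the terms of order $\lambda^2$ cancel. Duhamel's formula, \eqref{E1} and density give
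\[
e^{-i\lambda\phi}\,e^{-L/\lambda^2}\,e^{i\lambda\phi}\longrightarrow e^{-\Gamma}\quad\text{strongly as }\lambda\to\infty.
\]
Thus $e^{-\Gamma}\in\mathcal M$. Take $\chi(s)=s$ on $[1/n,n]$ and let $n\to\infty$. We obtain $e^{-\gamma_b}\in\mathcal M$, so $\gamma_b$ is admissible.

Finally, apply \eqref{outback} with $\psi=h(\gamma_b)$ and add $h(0)\one_{\{\tau_b\le s\}}$. This shows that $\one_{\{\tau_b>s\}}\gamma_b\circ\Phi^b_{-s}$ is admissible.
\end{proof}

\section{Proofs of Theorem \ref{main} and Corollary \ref{unique}}\label{appC}

\begin{proof}[Proof of Theorem~\ref{main}]
Statements (i) and (ii) are equivalent by Lemma~\ref{universal}. Assume (ii).

\medskip\noindent\emph{Step 1: indistinguishable states.}
Let $\Pi$ range over the nonempty products $e^{-t_nL_{b_n}}\cdots e^{-t_1L_{b_1}}$ with $t_i>0$, and let $\tilde\Pi$ be the same product for $\tilde p$. Define
\[
\cS=\{(v,\tilde v):(\Pi v)(x_0)=(\tilde\Pi\tilde v)(x_0)\text{ for all }\Pi\}.
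\]
This closed subspace satisfies the hypothesis of Lemma~\ref{mask}. Placing a period of length $r$ with $a=0$ before a piecewise constant wind changes the final state by $\Pi\int_0^re^{-sL}f\,ds$. Dividing by $r$ and letting $r\to0$, we find from (ii) that $(f,\tilde f)\in\cS$. By Lemma~\ref{mask},
\begin{equation}\label{push}
\int h(\Theta)\,\kappa_1v\,dx=\int h(\tilde\Theta)\,\tilde\kappa_1\tilde v\,dx\qquad\text{for $(v,\tilde v)\in\cS$ and bounded Borel $h$}.
\end{equation}

\medskip\noindent\emph{Step 2: a measurable gauge.}
An injective Borel map between standard Borel spaces is a Borel isomorphism onto its Borel image \cite[Section~15.A]{Ke}. Hence every bounded measurable function on $\Omega$ equals some $h\circ\Theta$ almost everywhere, and the same holds for $\tilde\Theta$. In particular, \eqref{push} and $f\ne0$ imply $\tilde f\neq0$.

Multiplying by the sign of $f$ and applying the semigroup, we find a pair in $\cS$ with first component $e^{-L}|f|>0$. For this pair, \eqref{push} shows that $\Theta_*dx\ll\tilde\Theta_*dx$. By symmetry, the two measures are equivalent. So $F=\tilde\Theta^{-1}\circ\Theta$ is a bijection between sets of full measure, and both $F$ and $F^{-1}$ preserve null sets. Define $0<J<\infty$ by $\int\psi\,dx=\int(\psi\circ F)J\,dx$. Then \eqref{push} gives
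\begin{equation}\label{graph}
\tilde v=Gv:=(gv)\circ F^{-1}\quad\text{for all }(v,\tilde v)\in\cS,\qquad\text{where } g=\frac{\kappa_1}{J\,\tilde\kappa_1\circ F}>0.
\end{equation}
In particular, $\tilde f=Gf$ and $(v_0,\tilde v_0):=(e^{-L}|f|,e^{-\tilde L}|\tilde f|)\in\cS$. Both of these functions are smooth and positive in $\Omega$ and tend to zero at $\partial\Omega$. We also have $g=\tilde v_0\circ F/v_0$.

\medskip\noindent\emph{Step 3: smoothness on a set of full measure.}
Let $\psi\in C_c^\infty(\Omega)$. Since $\psi/\tilde v_0$ is bounded, Lemma~\ref{mask} and \eqref{graph} give $(G^{-1}\psi,\psi)\in\cS$. Use this with $(\lambda+\tilde L_b)\psi$ in place of $\psi$, for large $\lambda$, and apply the pair of resolvents. That pair preserves $\cS$, being the Laplace transform of the semigroups. By \eqref{graph}, $G^{-1}\psi$ lies in the domain of $L_b$, and
\begin{equation}\label{intertwine}
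L_bG^{-1}\psi=G^{-1}\tilde L_b\psi.
\end{equation}
Iteration and elliptic regularity give $G^{-1}\psi\in C^\infty(\Omega)$. Therefore $\psi\circ F=G^{-1}(\psi\tilde v_0)/v_0$ has a smooth representative $\psi^\sharp$ on $\Omega$.

Let $O$ be the union of the open sets $\{\psi^\sharp\ne0\}$. It has full measure. On $\{\psi^\sharp\neq0\}$, the map $F$ agrees almost everywhere with the smooth map $(x\psi)^\sharp/\psi^\sharp$, whose values lie in $\operatorname{supp}\psi$ by continuity. So we may take $F:O\to\Omega$ and $g:O\to(0,\infty)$ to be smooth, with $\psi^\sharp=\psi\circ F$ everywhere on $O$.

\medskip\noindent\emph{Step 4: $O=\Omega$.}
Comparing second-order terms in \eqref{intertwine} gives $dF\,D\,dF^T=\tilde D\circ F$ on $O$. Thus $F$ is a local isometry between the Riemannian metrics $D^{-1}$ and $\tilde D^{-1}$. Write $L=-\Delta_{D^{-1}}+X\cdot\nabla+\nabla\cdot V$, where $\Delta_{D^{-1}}$ is the Laplace--Beltrami operator and $X$ is a bounded vector field, and do the same for $\tilde L$. Comparing first-order terms gives
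\begin{equation}\label{logg}
2D\nabla\log g=F^*\tilde X-X.
\end{equation}
Hence $\nabla\log g$ is bounded on $O$.

Suppose that $O\neq\Omega$. Then there is a half-open segment in $O$ that ends at a point $z\in\Omega\setminus O$. As $x\to z$ along it, $\psi(F(x))\to\psi^\sharp(z)=0$ for every $\psi$. So $F(x)$ approaches $\partial\Omega$, and $g(x)=\tilde v_0(F(x))/v_0(x)\to0$. This contradicts the bound on $\nabla\log g$.

Thus $F$ is smooth on $\Omega$. By symmetry, $F^{-1}$ also has a smooth representative $\Omega\to\Omega$. The two maps are inverse to each other almost everywhere, and hence everywhere. For $\psi\in C_c^\infty(\Omega)$ we have $(e^{-tL}G^{-1}\psi)(x_0)=(e^{-t\tilde L}\psi)(x_0)$. Letting $t\to0$ gives $\psi(F(x_0))=g(x_0)\psi(x_0)$. So $F(x_0)=x_0$ and $g(x_0)=1$, which proves (iii).

\medskip\noindent\emph{The converse.}
Assume (iii). By \eqref{gauge1} and \eqref{logg}, the fields $dF$, $dF^{-1}$ and $\nabla\log g$ are bounded. Since $\Omega$ is Lipschitz, $\log g$ is bounded too. Hence $G$ is an automorphism of $L^2$ and of $H^1_0$. It therefore intertwines the Dirichlet realizations of $L_b$ and $\tilde L_b$, and their semigroups. For piecewise constant winds we get $\tilde u=Gu$, so the records agree. Now (ii) follows from \eqref{E4}.
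\end{proof}

\begin{proof}[Proof of Corollary~\ref{unique}]
We show that $F=\mathrm{id}$ and $g=1$.

(a) By \eqref{gauge1}, $dF=I$ and $\nabla g=0$.

(b) Since $F$ conjugates the flows in $\Omega$, we have $\tilde\tau_b\circ F=\tau_b$. By \eqref{ages},
\[
F(x)=(x_1,\dots,x_{d-1},\zeta(x_d)),\qquad \tilde w\circ\zeta=w.
\]
If $w=\tilde w$, then $F=\mathrm{id}$. If the diffusions are scalar, then $F$ is conformal, so $\zeta'=1$ and again $F=\mathrm{id}$. By \eqref{gauge1}, $g$ depends only on $x_d$. On the vertical line through $x_0$, the last equation in \eqref{gauge2} reads $D_{dd}g''+\beta g'=0$ with $\beta$ smooth. The condition $\tilde V(x_0)=V(x_0)$ says that $g'$ vanishes at the sensor. Hence $g=1$.

(c) The map $F$ is conformal, so it is a M\"obius transformation by Liouville's theorem. It preserves the cube, and so permutes the six extended face planes. Their only common point is $\infty$. Thus $F$ fixes $\infty$ and is a symmetry of the cube. Since it fixes $x_0$, it is the identity.

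A resolving medium has $W_1\not\equiv0$. Choose local coordinates $(y,s)\in\R^2\times\R$ in which $W_1=\partial_s$. Then $g=g(y)$, and \eqref{gauge2} becomes
\[
A(y,s):\nabla_y^2g+\beta(y,s)\cdot\nabla_yg=0.
\]
Here $A$ does not depend on $V$, and $\beta_l$ is $V\cdot\nabla y_l$ plus a term independent of $V$. Choose $y_0$ at which the dimension $r$ of $\operatorname{span}_sA(y,s)$ is maximal. There are $s_1,\dots,s_r$ such that the $A(y,s_i)$ form a basis of this span for all $y$ near $y_0$. Take two further distinct values $s_1',s_2'$ and write $A(y,s_l')=\sum_ic_{li}(y)A(y,s_i)$. Then $\nabla_yg$ is orthogonal to
\[
\beta(y,s_l')-\sum_ic_{li}(y)\beta(y,s_i),\qquad l=1,2.
\]
These two vectors can be changed freely at $y_0$ by changing $V$ near $(y_0,s'_l)$. So they are independent at $y_0$ for an open dense set of $V$. For such $V$, the function $g$ is constant on an open set. Unique continuation gives $g=1$.
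\end{proof}

\section{Proofs of Theorems \ref{stab} and \ref{pinn}}\label{appD}
Constants in this appendix do not depend on $\tilde p\in\cK$. The argument uses a fixed finite number of derivatives of the coefficients, and this number determines $k$.

\medskip\noindent\emph{Step 1: loss of memory.}
Consider winds with values in $\operatorname{supp}\nu\cup\{0\}$. For large $\Lambda$, the positive function $\psi=2e^\Lambda-e^{\Lambda x_1}$ satisfies
\[
-\nabla\cdot(D\nabla\psi)-(V+W_b)\cdot\nabla\psi\ge c\psi
\]
for all these values $b$, uniformly on $\cK$. The maximum principle for the adjoint equation shows that $U(t,s)$ decays exponentially on $L^1$. The energy estimate and the inequality $\|u\|^2\le\eta\|\nabla u\|^2+C_\eta\|u\|_{L^1}^2$ give $\frac d{dt}\|u\|^2+\|u\|^2\le C\|u\|_{L^1}^2$ for homogeneous solutions. Together with \eqref{E2}, this yields
\begin{equation}\label{decay}
\|U(t,s)\|\le Ce^{-c(t-s)},\qquad |(U(t,s)v)(x_0)|\le C(t-s)^{-d/4}e^{-c(t-s)}\|v\|.
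\end{equation}
The stationary solution $\int_{-\infty}^tU(t,s)f\,ds$ therefore has norm at most a constant $M_1$. Its record $Y_p$ is bounded, and $|Y_p(i)-y^a_p(i)|\le Ce^{-ci}$.

Energy estimates on unit intervals and \eqref{decay} show that the propagators of $p_1,p_2\in\cK$ differ by at most $Ce^{-c(t-s)}\|p_1-p_2\|_{C^1}$. As in \eqref{E4}, their records, stationary or not, differ by at most $C\|p_1-p_2\|_{C^1}^{1/4}$. Put
\[
\Delta^2=\Delta(\tilde p)^2=\mathbb E\,|Y_p(0)-Y_{\tilde p}(0)|^2.
\]

\medskip\noindent\emph{Step 2: from one record to the expectation.}
Let $\eta=N^{-1/30}$ and $\ell=\lceil\log^2N\rceil$. A bounded set of $C^2(\overline\Omega)$ has a $\rho$-net in $C^1$ with at most $\exp(C\rho^{-d})$ elements \cite{KT}. So $\cK$ has an $\eta^4$-net with at most $\exp(CN^{2/5})$ elements.

For $\tilde p$ in this net, let $X_i=|Y_p(i)-Y_{\tilde p}(i)|^2$. Define $X_i'$ in the same way, with the wind set to zero before its first jump after time $i-2\ell$. By \eqref{decay}, $|X_i-X_i'|\le Ce^{-c\ell}$ unless there is no jump in $(i-2\ell,i-\ell)$. That event has probability $e^{-\ell}$ and does not depend on $\tilde p$.

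The $X_i'$ are bounded, identically distributed, and independent within each residue class modulo $2\ell$. By Hoeffding's inequality, their average differs from its mean by more than $\eta$ with probability at most $4\ell\exp(-c\eta^2N/\ell)$. A union bound over the net and the Borel--Cantelli lemma show that, almost surely, for large $N$,
\begin{equation}\label{lln}
\Delta(\tilde p)^2\le\delta_N(\tilde p)^2+CN^{-1/30}\qquad\text{for all }\tilde p\in\cK.
\end{equation}
Since $\omega(Cr^c)\le C'\omega(r)$, it remains to prove that $\|p-\tilde p\|_{L^\infty(K)}\le C\omega(\Delta)$. We may assume that $\Delta$ is small.

\medskip\noindent\emph{Step 3: extrapolation to strong gusts.}
Let $h$ be entire with $|h(\mathbf b)|\le Ce^{C|\mathbf b|^2}$, and let $B$ be a fixed real ball. We claim that, for large $R$,
\begin{equation}\label{extra}
\sup_{|\mathbf b|\le R}|h|\le e^{R^4}\|h\|_{L^1(B)}+e^{-R}.
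\end{equation}
Let $P$ be the Taylor polynomial of $h$ of degree $j=\lfloor R^3\rfloor$. Cauchy's estimate on the ball of radius $\sqrt j$ gives $|h-P|\le(Cr/\sqrt j)^j$ for $|\mathbf b|\le r$, whenever $1\le r\le R$. Expansion in Legendre polynomials on a cube inside $B$ gives $\sup_{|\mathbf b|\le R}|P|\le(CR)^j\|P\|_{L^1(B)}$. So the left side of \eqref{extra} is at most $(CR)^j\|h\|_{L^1(B)}+(CR/\sqrt j)^j$, which proves the claim.

A \emph{schedule} is a list of $n$ durations $\mathbf t$ and $n$ constant winds $\mathbf b$. Run both systems through it, with their sources, from states $(v,\tilde v)$. Let $h(\mathbf t,\mathbf b;v,\tilde v)$ be the final difference at the sensor.

Looking backward from time $0$, the last $n$ durations of the random wind are independent exponential variables, and the last $n$ values are independent with law $\nu$. They are independent of the pair of stationary states at the start of these $n$ pieces. The law $\pi$ of that pair does not depend on $n$. Hence
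\[
\iiint|h|\,e^{-\sum t_i}\,d\nu^{\otimes n}(\mathbf b)\,d\mathbf t\,d\pi\le\Delta.
\]
Fix $n$ and $C_0$, and let $\mathcal I=\{\mathbf t:C_0^{-1}\le\sum t_i\le C_0\}$. For $\mathbf t\in\mathcal I$, the function $h$ is entire in $\mathbf b$, with the growth required above by \eqref{E2}. Take $R=c(\log1/\Delta)^{1/4}$ with $c$ small, or $R$ arbitrarily large if $\Delta=0$. Then \eqref{extra} gives
\begin{equation}\label{strong}
\int\!\!\int_{\mathcal I}\ \sup_{|\mathbf b|\le C_0R}|h|\;d\mathbf t\,d\pi\le Ce^{-R}.
\end{equation}

\medskip\noindent\emph{Step 4: preparing nondegenerate states.}
Fix open coordinate boxes with $K\cup\{x_0\}\subset Q\Subset Q'\Subset\Omega$. Let $Z$ be the closed span of the states that $p$ reaches from zero under schedules. It contains $f$. It is invariant under $e^{-tL_b}$, because this operator maps a reachable state to a difference of two reachable states. Apply Lemma~\ref{mask} to $Z\oplus\{0\}$. Since $p$ is resolving, $Z$ is invariant under all bounded multipliers. It therefore contains $e^{-L}|f|>0$, and so $Z=L^2$.

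Let $P$ be a constant-coefficient operator of order at most two, and let $c_0\in\R$. Suppose that $c_0+Pu(x)=0$ at some fixed $x$ for every reachable state $u$. The zero state gives $c_0=0$. By \eqref{E2} and $Z=L^2$, we get $(Pe^{-tL}v)(x)=0$ for all $v\in L^2$. Taking $v\in C_c^\infty$ and $t\to0$ gives $P=0$. By compactness, there are finitely many schedules for which the vectors $(1,u,\nabla u,\nabla^2u)(x)$ have full rank at every $x\in\overline Q$.

This property survives small perturbations in $C^2(\overline Q)$. For each $b\in\{0,e_1,\dots,e_m\}$, append to each schedule a short piece with wind $b$. By interior regularity, this is a small perturbation. Then prepend a piece of duration $1$ with wind $\Lambda e_1$. During that piece,
\[
\frac d{dt}\int e^{-x_1}u^2\,dx\le(C-\Lambda\min w)\int e^{-x_1}u^2\,dx+C.
\]
So any initial state of norm at most $M_1$ is reduced to norm $O(\Lambda^{-1/2})$. By \eqref{E2}, this too is a small perturbation once $\Lambda$ is fixed large enough. Finally, let the durations of the $i$th resulting schedule vary in a small box $\mathcal I_i$.

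We obtain finitely many \emph{preparations}. For all these durations and initial states, their final states $u_i$ satisfy
\begin{equation}\label{ND}
|c_0|+|P|\le C\max_{i:\ \text{last wind}=b}|c_0+Pu_i(x)|\qquad\big(x\in\overline Q,\ b\in\{0,e_1,\dots,e_m\}\big)
\end{equation}
for all $c_0$ and $P$, where $|P|$ is the norm of the coefficients. Let $\tilde u_i$ be the corresponding states of $\tilde p$. By smoothing during the last piece, $u_i$ and $\tilde u_i$ are bounded in $H_0^1$.

\medskip\noindent\emph{Step 5: reading the prepared states.}
Let $\eps=1/R$ and fix $s_*>1/\min w$. For each $\beta\in\{\pm e_1,\dots,\pm e_m\}$ choose $s_\beta\in(0,s_*)$. After a preparation, apply for each $\beta$ two gusts with durations $\eps_1,\eps_2\in[\eps,2\eps]$ and winds $-s_\beta\beta/\eps_1$ and $s_\beta\beta/\eps_2$. Finish with wind $0$ for a time $t\in[1,2]$. Put $E_{\mathbf s}=\bigcap_\beta\{\tau_\beta>s_\beta\}$. We claim that
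\begin{equation}\label{read}
h=h_0(t)+\int_{E_{\mathbf s}}q_i\,dx+O(\eps^{1/20}),\qquad q_i=\kappa_tu_i-\tilde\kappa_t\tilde u_i,
\end{equation}
where $h_0(t)$ is the contribution of the sources during the last piece.

To prove this, treat the positive and negative parts of $u_i$ and $\tilde u_i$ separately. Set each to zero within distance $2\rho$ of $\partial\Omega$ and of the hypersurfaces $\{\tau_\beta=s_\beta\}$, and mollify at scale $\rho$. By \eqref{ages}, the removed set has measure $O(\rho)$. Since $H_0^1\subset L^4$, the $L^2$ error is $O(\rho^{1/4})$. The new function has $C^2$ norm $O(\rho^{-4})$. By Lemma~\ref{gust} and \eqref{outback}, each pair of gusts multiplies such a function by $\one_{\{\tau_\beta>s_\beta\}}$, with error $O(\eps\rho^{-4})$. The product is again nonnegative and smooth, with the same bounds. The sources add $O(\eps)$ during the gusts, and \eqref{E1} controls the propagation of all errors. Taking $\rho=\eps^{1/5}$ proves \eqref{read}.

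Since \eqref{ages} is an embedding, each $\phi\in C_c^\infty(Q')$ can be written as $H((\tau_\beta)_\beta)$ with $H\in C_c^\infty((0,s_*)^{2m})$ and $\|H\|_{C^4}\le C\|\phi\|_{C^4}$. The function $H_1=\partial_1\cdots\partial_{2m}H$ satisfies
\[
\int H_1\,d\mathbf s=0,\qquad \int H_1(\mathbf s)\one_{E_{\mathbf s}}\,d\mathbf s=\phi.
\]
Let $\|q\|_*$ be the supremum of $|\int q\phi|$ over such $\phi$ with $\|\phi\|_{C^4}\le1$. Integrating \eqref{read} against $H_1$ gives
\[
\|q_i\|_*\le C\sup_{|\mathbf b|\le C_0R}|h|+C\eps^{1/20}.
\]
Average over the $4m$ gust durations and use \eqref{strong}, which costs a factor $R^{4m}$. Also apply \eqref{strong} to the preparations alone. This gives
\begin{equation}\label{small}
\int\!\!\int_1^2\sum_i\int_{\mathcal I_i}\big(\|q_i\|_*+|u_i(x_0)-\tilde u_i(x_0)|\big)\,d\mathbf t\,dt\,d\pi\le CR^{-1/20}.
\end{equation}

\medskip\noindent\emph{Step 6: recovering the coefficients.}
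We write $\approx$ for equality up to $O(R^{-\vartheta})$, where $\vartheta>0$ is an absolute exponent that decreases finitely many times. Let $r$ be the last duration of a preparation. By \eqref{small}, we can fix $t$, the initial pair and all other durations so that the remaining integrals in $r$ are $O(R^{-1/20})$.

The kernels $\kappa_t,\tilde\kappa_t$ are bounded in $C^3(\overline{Q'})$ and bounded below on $Q'$. The same is then true of $g=\kappa_t/\tilde\kappa_t$. By interior regularity, $q_i$ is bounded in $C^3$ as a function of $(x,r)$. Mollifying in $(x,r)$ and optimizing the scale shows that $q_i\approx0$ in $C^2$, for $x\in\overline Q$ and $r$ in the middle half of its interval. Hence $\tilde u_i-gu_i\approx0$ in the same sense. For each $i$, choose such an $r$ at which also $u_i(x_0)\approx\tilde u_i(x_0)$.

If the last wind of the $i$th preparation is $b$, then
\[
\tilde f-gf-\big(\tilde L_b(gu_i)-gL_bu_i\big)=(\partial_r+\tilde L_b)(\tilde u_i-gu_i)\approx0.
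\]
By \eqref{ND}, $\tilde f\approx gf$ on $Q$, and all coefficients of the operator $u\mapsto\tilde L_b(gu)-gL_bu$ are $\approx0$ there. Comparing $b=e_j$ with $b=0$ gives $\partial_jg\approx0$ for $j<d$. A function that is $\approx0$ and bounded in $C^2$ is also $\approx0$ in $C^1$, by interpolation. Using this in \eqref{comm}, we obtain in turn
\[
\tilde D\approx D,\qquad g\tilde V\approx gV+2D\nabla g,\qquad \nabla\cdot(D\nabla g)+V\cdot\nabla g\approx0.
\]
Interpolation also gives $\nabla\partial_jg\approx0$ for $j<d$. So $D_{dd}\partial_d^2g+\beta\,\partial_dg\approx0$ with $\beta$ bounded. Since $\tilde V(x_0)=V(x_0)$, we have $\nabla g(x_0)\approx0$. Gronwall's inequality on the vertical line through $x_0$, followed by horizontal integration, gives $\nabla g\approx0$ on $Q$.

By \eqref{ND}, some $|u_i(x_0)|$ is at least $1/C$. For this $i$ we have $g(x_0)u_i(x_0)\approx\tilde u_i(x_0)\approx u_i(x_0)$. Hence $g\approx1$ on $Q$, and
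\[
\|p-\tilde p\|_{L^\infty(Q)}\le CR^{-\vartheta}\le C\omega(\Delta)\qquad\text{with }\theta=\vartheta/4.
\]
Together with \eqref{lln}, this proves Theorem~\ref{stab}.\qed

\begin{proof}[Proof of Theorem~\ref{pinn}]
Let $\langle\cdot,\cdot\rangle_N$ and $|\cdot|_N$ be the inner product and norm given by averaging over $i\le N$. Put $\mathcal E=\mathcal E_{int}+(\mathcal E_z-\sigma)_+$. We may assume that $\mathcal E\le1$. Duhamel's formula and \eqref{decay} give $|\hat u(x_0,i)-y^a_{\hat p}(i)|\le C\mathcal E_{int}$. Hence $|y_{\hat p}^a-z|_N\le\sigma+C\mathcal E$.

Condition on the wind and apply the Gaussian tail bound on the net of Step 2. Almost surely, for large $N$,
\[
\sup_{\tilde p\in\cK}\big|\langle\xi,y^a_{\tilde p}-y^a_p\rangle_N\big|+\big||\xi|_N^2-\sigma^2\big|\le CN^{-1/30}.
\]
Therefore
\[
\delta_N(\hat p)^2=|y^a_{\hat p}-z|_N^2-|\xi|_N^2+2\langle\xi,y^a_{\hat p}-y^a_p\rangle_N\le C\big(\mathcal E+N^{-1/30}\big).
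\]
The result follows from Theorem~\ref{stab} and $\omega(Cr^c)\le C'\omega(r)$.
\end{proof}

\end{document}
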